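# Exact error and sharp sample-size thresholds for partially-factorized variational Bayes in high-dimensional probit regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially-factorized variational Bayes recovers the posterior distribution of probit coefficients when the number of predictors $p$ diverges and the sample size $n$ is fixed. Fasano, Durante and Zanella, who proved this, conjectured that $n=o(p)$ should suffice. We determine the error when $n$ grows. For nearly orthogonal designs we obtain a non-asymptotic formula for the Kullback–Leibler divergence from the posterior of the coefficients, valid for every response vector and every prior variance. For independent predictors and $n=o(p)$, the divergence is asymptotic to an explicit multiple of $n^2/p$, and this order persists when $n/p$ has a limit in $(0,1)$. Under the usual priors, asymptotic exactness therefore holds if and only if $n=o(p^{1/2})$. For Gaussian designs we also prove that all linear combinations of the coefficients are recovered if and only if $n=o(p^{2/3})$, and all predictive probabilities if and only if $n=o(p^{3/4})$. At each of the three thresholds the limiting error is given in closed form.

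*Some key words:* Data augmentation; High-dimensional probit regression; Kullback–Leibler divergence; Phase transition; Truncated normal distribution; Variational Bayes.

## 1 Introduction

Deterministic approximations are often the only affordable route to Bayesian inference in large binary regressions, so it matters when they can replace the posterior. In probit models with Gaussian priors, the augmented representation of Albert and Chib (1993) confines the difficulty to an $n$-variate truncated normal. Fasano, Durante and Zanella (2022) replace this law by its best product approximation, and keep the exact conditional law of the coefficients. Their Theorem 3 states that the Kullback–Leibler divergence from the posterior vanishes as $p\to\infty$, and their Corollary 2 deduces uniform convergence of the predictive probabilities. Both statements keep $n$ fixed and give no rate. Their final section conjectures analogous results whenever $n$ is sublinear in $p$.

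The method has since been extended to multinomial probit and tobit models (Fasano and Durante, 2022; Anceschi et al., 2023), and partial factorizations have been analyzed in mixed models (Goplerud et al., 2023). For growing $n$, the strongest applicable result known to us is the mean-field bound of Lacker et al. (2022) for strongly log-concave densities. Their argument adapts to truncated normals and gives an upper bound of order $n^2/p$. It gives neither a constant nor a lower bound. Moreover, a lower bound for the augmented data would not settle the conjecture, since passing to the coefficients can only reduce the divergence.

Related phenomena are known for fully factorized approximations in linear regression, where the roles of $n$ and $p$ are reversed. Qiu (2023) shows that they are inaccurate in the proportional regime. Lee et al. (2025) prove central limit theorems for posterior projections when $p=o(n^{2/3})$. Lee and Deb (2026) find a sharp transition at the same exponent for an empirical Bayes estimator, and reach $p=o(n^{3/4})$ by debiasing.

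In Section 2.2 we compute the divergence for the probit coefficients with an explicit relative error, and prove matching upper and lower bounds for well-conditioned designs. Section 2.3 applies these results to random designs, disproving the conjecture and identifying $p^{1/2}$ as the threshold. Section 2.4 shows that marginal inference and prediction remain exact for longer, up to $p^{2/3}$ and $p^{3/4}$ respectively. Our expansions resemble the second-order corrections to mean-field theory of Thouless et al. (1977) and Plefka (1982). The passage to the coefficients relies on the relation between divergence and mismatched estimation due to Verdú (2010). All proofs are in the Supplementary Material.

## 2 Accuracy of approximate Bayesian inference for probit models

### 2.1 Model formulation and partially-factorized approximation

Let $X$ be the $n\times p$ matrix with rows $x_i^\top$, and consider
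$$y_i=1(z_i>0),\qquad (z_i\mid\beta)\sim \mathrm N(x_i^\top\beta,1)\quad(i=1,\dots,n),\qquad \beta\sim \mathrm N_p(0,\nu^2I).$$
Set $V=(\nu^{-2}I+X^\top X)^{-1}$, $H=XVX^\top$, $\sigma_i=(1-H_{ii})^{-1/2}$ and $\bar y_i=2y_i-1$. Then $(\beta\mid z)\sim\mathrm N_p(VX^\top z,V)$, while $(z\mid y)$ is a centered Gaussian with precision $I-H=(I+\nu^2XX^\top)^{-1}$, restricted to an orthant.

Write $\mathrm{TN}(x)$ for $\mathrm N(x,1)$ conditioned to be positive, and $M(x)=x+\phi(x)/\Phi(x)$ for its mean. By Theorem 2 of Fasano et al. (2022), the partially-factorized solution takes $z_i=\bar y_i\sigma_iu_i$, with independent $u_i\sim\mathrm{TN}(\mu_i)$ and
$$\mu_i=\sum_{j\ne i}\bar y_i\bar y_j\sigma_i\sigma_jH_{ij}M(\mu_j)\qquad(i=1,\dots,n).\tag{1}$$
The approximation $q^*(\beta)$ is the resulting mixture of $p(\beta\mid z)$. We abbreviate $\mathrm{KL}\{q^*(\beta)\,\|\,p(\beta\mid y)\}$ to $\mathrm{KL}(y)$, and write $\mathrm{TV}(y)$ for the corresponding total variation distance.

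The constants below involve the cumulants of $\mathrm{TN}(0)$,
$$\kappa_1=(2/\pi)^{1/2},\quad \kappa_2=1-2/\pi,\quad \kappa_3=\kappa_1(4/\pi-1),\quad \kappa_4=8(\pi-3)/\pi^2,$$
and the function $\Psi(t)=2\Phi(t/2)-1$, which is the total variation distance between $\mathrm N(0,1)$ and $\mathrm N(t,1)$. For independent $U\sim\mathrm{TN}(x)$ and $Z\sim\mathrm N(0,1)$, we also let
$$r(\gamma,x)=\operatorname{var}\{E(U\mid \gamma U+\gamma^{1/2}Z)\}.$$

### 2.2 Error for the joint posterior under fixed designs

Choose any scale $\tau>0$, and define
$$G=XX^\top/\tau,\qquad a=\nu^2\tau,\qquad h=a/(1+a).$$
With $\|\cdot\|$ denoting the Euclidean or operator norm, we summarize the design by
$$\varepsilon=\|G-I\|,\qquad g_i=\sum_{j\neq i}G_{ij}^2,\qquad F^2=\sum_ig_i,\qquad \varrho=\Big(n\sum_ig_i^2\Big)^{1/2}\Big/F^2 .$$
The ratio $\varrho\in[1,n^{1/2}]$, set to $1$ if $F=0$, measures how unevenly the inner products are spread across units. Finally, let $c(a)=h^2r(a,0)^2/4$, where
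$$r(a,0)=\frac{a+2E\{\phi(a^{1/2}Z)^2/\Phi(a^{1/2}Z)\}}{1+a}-\frac2\pi .\tag{2}$$
The function $c(a)$ lies between $\kappa_2^4h^4/4$ and $h^4/4$, and tends to $\kappa_2^2/4\approx0.033$ as $a\to\infty$.

**Theorem 1.** *There are absolute constants $\varepsilon_0,C>0$ such that the following hold for all $n$, $p$, $y$, $\nu>0$, and all designs with $\varepsilon\le\varepsilon_0$.*

*(a) With $r_i=r(\sigma_i^2-1,\mu_i)$,*
$$\Big|\mathrm{KL}(y)-\frac14\sum_{i\ne j}\sigma_i^2\sigma_j^2H_{ij}^2r_ir_j\Big|\le C\varepsilon h^4F^2 .$$

*(b) $|\mathrm{KL}(y)-c(a)F^2|\le C\varrho\varepsilon\,c(a)F^2$.*

*(c) Along any sequence of problems with $\varrho\varepsilon\to0$, we have $\mathrm{TV}(y)-\Psi[\{2c(a)\}^{1/2}F]\to0$.*

The formula in (a) requires only the fitted variational parameters and univariate integrals, so it can serve as a diagnostic. Part (b) contains Theorem 3 of Fasano et al. (2022). Indeed, $n$ is fixed there and $\varepsilon\to0$ in probability by their Lemma S2, so both $\varrho\varepsilon$ and $F$ vanish. Even in that case (b) adds the exact rate and removes all conditions on the prior variance.

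Near-orthogonality is needed only for the constant, as the next result shows.

**Theorem 2.** *Let $K\ge1$, and assume $K^{-1}I\preceq G\preceq KI$, $a\ge K^{-1}$ and $\varrho\le K$. There is a constant $C_K$, depending only on $K$, such that for every $y$*
$$F^2/C_K\le \mathrm{KL}(y)\le C_KF^2,\qquad \mathrm{TV}(y)\ge1-C_K/F^2 .$$

The upper bound follows the argument of Lacker et al. (2022). The lower bounds come from an explicit cubic polynomial in $\beta$ that separates the two distributions.

### 2.3 Error for the joint posterior under random designs

From now on $n,p\to\infty$, the variance $\nu^2$ may depend on both, and $\tau=\sigma_x^2p$.

**Assumption 1.** The $x_{ij}$ are independent, with mean $0$, variance $\sigma_x^2>0$ and uniformly bounded fourth moments.

**Assumption 2.** The quantity $a=\sigma_x^2p\nu^2$ is bounded away from $0$.

Assumption 1 is also the first assumption of Fasano et al. (2022). Assumption 2 is weaker than their condition on the prior, and covers both constant $\nu^2$ and $\nu^2\propto1/p$.

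**Corollary 1.** *Let Assumption 1 hold.*

*(a) If $n/p\to0$, then for any sequence of prior variances, in probability,*
$$\max_y\Big|\frac{\mathrm{KL}(y)}{c(a)\,n^2/p}-1\Big|\to0,\qquad \max_y\Big|\mathrm{TV}(y)-\Psi\Big[\{2c(a)\}^{1/2}\frac n{p^{1/2}}\Big]\Big|\to0 .$$

*(b) Suppose that $n/p$ has a limit in $(0,1)$, Assumption 2 holds, and the $x_{ij}$ have a fixed common law. Then $\min_y\mathrm{KL}(y)/n$ and $\max_y\mathrm{KL}(y)/n$ are bounded away from $0$ and $\infty$ in probability, and $\min_y\mathrm{TV}(y)\to1$ in probability.*

Thus, in these regimes and under Assumption 2, the approximation is asymptotically exact if and only if $n=o(p^{1/2})$. When $n/p^{1/2}\to\infty$, it becomes singular with respect to the posterior for all $2^n$ response vectors simultaneously. The conjectured condition $n=o(p)$ is instead equivalent to $\mathrm{KL}(y)/n\to0$.

**Remark 1.** Part (a) also holds for independent rows $x_i\sim\mathrm N_p(0,\Sigma)$ with $n\|\Sigma\|/\operatorname{tr}\Sigma\to0$. One takes $\tau=\operatorname{tr}\Sigma$ and replaces $p$ by $(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$.

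### 2.4 Error for linear combinations and predictive probabilities

Two nearly singular distributions may still agree on the summaries used in practice. We therefore study
$$D_{\rm lin}=\sup_{x\in\mathbb R^p,\;t\in\mathbb R}\big|\mathrm{pr}_{q^*}(x^\top\beta\le t)-\mathrm{pr}(x^\top\beta\le t\mid y)\big|,$$
$$D_{\rm pred}=\sup_{x\in\mathbb R^p}\big|E_{q^*}\{\Phi(x^\top\beta)\}-E\{\Phi(x^\top\beta)\mid y\}\big| .$$
The first is the worst error in the level of a one-sided credible interval. The second is the quantity in Corollary 2 of Fasano et al. (2022).

**Assumption 3.** The pairs $(x_i,y_i)$ are independent, with $x_i\sim\mathrm N_p(0,\sigma_x^2I)$ and $(y_i\mid x_i)\sim\mathrm{Bern}\{\Phi(x_i^\top\beta_0)\}$, for an arbitrary sequence of vectors $\beta_0\in\mathbb R^p$.

**Theorem 3.** *Under Assumptions 2–3, if $n/p\to0$, then $D_{\rm lin}-\Psi(t_1)\to0$ and $D_{\rm pred}-\Psi(t_2)\to0$ in probability, where*
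$$t_1=\frac{\kappa_2\kappa_3h^2}{2(\kappa_2+1/a)^{1/2}}\,\frac{n^{3/2}}{p},\qquad t_2=\frac{\kappa_1\kappa_2\kappa_4h^3}{2(\kappa_2+1/a)^{1/2}}\,\frac{n^2}{p^{3/2}} .$$

The two exponents have a simple origin. The approximation underestimates the means of the $u_i$ by amounts of order $n/p$, which produces a bias of norm proportional to $n^{3/2}/p$. To first order this bias is a rescaling, and the probability that a linear predictor is positive is insensitive to it. Prediction is therefore affected only by the next term.

For constant $\nu^2$ the results can be summarized as follows. The small constants are consistent with the good accuracy reported by Fasano et al. (2022) at moderate $n$.

| Error | Asymptotic value | Vanishes if and only if |
|---|---|---|
| $\mathrm{KL}(y)$ | $0.033\,n^2/p$ | $n=o(p^{1/2})$ |
| $\mathrm{TV}(y)$ | $\Psi(0.257\,n/p^{1/2})$ | $n=o(p^{1/2})$ |
| $D_{\rm lin}$ | $\Psi(0.066\,n^{3/2}/p)$ | $n=o(p^{2/3})$ |
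| $D_{\rm pred}$ | $\Psi(0.028\,n^2/p^{3/2})$ | $n=o(p^{3/4})$ |

## 3 Future research directions

When $n/p$ has a limit in $(0,1)$, we obtain the order of the divergence but not its constant. Designs with $n\ge p$ are not covered by our random-design results, and would need an argument that avoids inverting $G$. Theorem 3 uses Gaussian predictors through concentration and rotational invariance, and it would be useful to know whether it holds under moment conditions alone. Finally, Theorem 1(a) attributes the error to pairs of units, which suggests a criterion for choosing the blocks in the approximation of Fasano and Durante (2022).

## Supplementary Material

## A Proofs of Lemmas, Theorems and Corollaries

Replacing $(x_i,z_i)$ by $\bar y_i(x_i,z_i)$ changes neither law of $\beta$, nor $\varepsilon$, $F$ and $\varrho$. We therefore take $y=(1,\dots,1)^\top$. Scalar functions act on vectors entrywise, $\circ$ is the entrywise product, and $\|\cdot\|_F$ is the Frobenius norm. For a random variable, $\|\cdot\|_4$ is the $L^4$ norm. Constants $C$ are absolute, except where they are said to depend on $K$.

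Call a density $k$-*regular* if it equals $\exp\{-\|x\|^2/(2k)\}$ times a log-concave function, which may vanish outside a convex set. Such a law $\rho$ satisfies the Poincaré, logarithmic Sobolev and transport inequalities
$$\operatorname{var}_\rho f\le kE_\rho\|\nabla f\|^2,\qquad \mathcal W_2^2(\rho',\rho)/(2k)\le\mathrm{KL}(\rho'\|\rho)\le (k/2)E_{\rho'}\|\nabla\log(\rho'/\rho)\|^2,$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. Centered $L$-Lipschitz functions are sub-Gaussian with variance factor $kL^2$. These facts follow from the Gaussian case by the contraction theorem of Caffarelli (2000). Under convolution the constants $k$ add (Saumard and Wellner, 2014).

The law $\mathrm{TN}(x)$ is $1$-regular and the derivatives of $M$ are its cumulants. Hence $0<M'\le1$, and each higher derivative of $M$ is bounded. Integration by parts gives
$$E\{U(U-x)\}=1,\qquad U\sim\mathrm{TN}(x).\tag{3}$$

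Put $D=\operatorname{diag}(\sigma_i)$, $a_i=\sigma_i^2-1$, $A=\operatorname{diag}(a_i)$ and
$$W=D(I-H)D-I,\qquad T=DHD=A-W,\qquad \omega=\|W\|,\qquad N=\|W\|_F .$$
The matrix $W$ is symmetric with zero diagonal, and its rows satisfy $\|W_i\|\le\omega$. Let $\pi$ and $q$ be the exact and approximate laws of $u=D^{-1}z$, and set
$$m=M(\mu),\qquad v=M'(\mu),\qquad d=E_\pi u-m,\qquad \xi=W(u-m).$$
Equation (1) reads $\mu=-Wm$. Since $\pi(u)\propto\exp\{-u^\top(I+W)u/2\}$ on the positive orthant,
$$\pi(u)\propto q(u)\exp\{-(u-m)^\top W(u-m)/2\},\qquad \pi(u_i\mid u_{-i})=\mathrm{TN}(\mu_i-\xi_i).\tag{4}$$
Summing (3) over the coordinates of $q$ also gives
$$m^\top(I+W)m\le n.\tag{5}$$

**Lemma S1.** *Let $G^\circ$ be the off-diagonal part of $G$.*

*(a) If $\varepsilon\le\varepsilon_0$, then $\omega\le Ch\varepsilon\le1/2$, $\|T-aI\|\le Ca\varepsilon$, and*
$$\|W+hG^\circ\|\le Ch\varepsilon^2,\qquad\|W+hG^\circ\|_F\le Ch\varepsilon F.$$

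*(b) Under the assumptions of Theorem 2, $K^{-2}I\preceq I+W\preceq K^2I$, $\|T^{-1}\|\le1+K^2$ and $g_i/C_K\le\|W_i\|^2\le C_Kg_i$.*

**Proof.** Let $I+J$ be the correlation matrix of $I+aG$. Then $J=h\Gamma G^\circ\Gamma$, where $\Gamma$ is diagonal with $\Gamma_{ii}^2=(1+a)/(1+aG_{ii})$. Each of $I+J$ and $I+W$ is the correlation matrix of the inverse of the other.

In (a), $\Gamma=I+O(\varepsilon)$ and $(I+J)^{-1}=I-J+J^2(I+J)^{-1}$, whose diagonal entries are $1+O(\|J\|^2)$. Therefore $\|W+J\|\le C\|J\|^2$ and $\|W+J\|_F\le C\|J\|\|J\|_F$, which proves the claims on $W$. The claim on $T$ follows from $H=h\{I+O(\varepsilon)\}$ and $D^2=(1+a)\{I+O(\varepsilon)\}$.

In (b), the condition number of $I+aG$ is at most $K^2$, so the spectra of $I+J$ and $I+W$ lie in $[K^{-2},K^2]$. The identity $(I+J)^{-1}-I=-J(I+J)^{-1}$ gives $\|W_i\|\le C_K\|J_i\|$, and the converse holds by symmetry. Also $\|J_i\|^2$ is comparable to $g_i$. Finally, $D\succeq I$ and $H^{-1}=I+(aG)^{-1}$. ∎

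**Lemma S2.** *Let $G$ be invertible, $Y=DX\beta$ and $s=T^{-1}Y$. Under both joint laws, $s=u+\zeta$ with $\zeta\sim\mathrm N_n(0,T^{-1})$ independent of $u$. The projection of $\beta$ on $\ker X$ is independent of $s$, with the same centered Gaussian law in both cases. Hence $\mathrm{KL}(y)$ and $\mathrm{TV}(y)$ can be computed from the two laws of $s$, or of $Y$.*

**Proof.** We have $(X\beta\mid z)\sim\mathrm N_n(Hz,H)$, so $(Y\mid u)\sim\mathrm N_n(Tu,T)$. The matrix $V$ preserves the row space of $X$ and equals $\nu^2I$ on $\ker X$. The projection of $\beta$ on the row space is in one-to-one correspondence with $s$. ∎

### A.1 Proof of Theorem 1

We first record some properties of $r$. Given $\gamma U+\gamma^{1/2}Z$, the variable $(1+\gamma)^{1/2}U$ has law $\mathrm{TN}(f)$, where $f=(x+\gamma U+\gamma^{1/2}Z)/(1+\gamma)^{1/2}$. In a Gaussian channel, the derivative of the minimum mean square error is minus the expected squared posterior variance (Guo et al., 2011). Thus
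$$\partial_\gamma r(\gamma,x)=(1+\gamma)^{-2}E\{M'(f)^2\}.\tag{6}$$

The function $M'^2$ is bounded and Lipschitz. By Pinsker's inequality, $\mathrm{TN}(x)$ and $\mathrm{TN}(0)$ are within $|x|/2$ in total variation. So the expectation in (6) differs by at most $C|x|$ from its value at $x=0$. Integrating (6), and using the best linear predictor for the lower bound, we obtain
$$\kappa_2^2h\le r(a,0)\le h,\qquad r_i\le Ch,\qquad |r_i-r(a,0)|\le Ch(\varepsilon+|\mu_i|).\tag{7}$$
For $x=0$ and $\gamma=a$, the density of $f$ is $2\Phi(f)$ times that of $\mathrm N(0,a)$. Expanding the square in $r(a,0)=E\{M(f)^2\}/(1+a)-\kappa_1^2$ gives (2).

**Step 1: an integral formula.** Let $u^*\sim q$, let $B_t$ be an independent Brownian motion in $\mathbb R^n$, and put $Y_t=tTu^*+T^{1/2}B_t$. For $\rho\in\{q,\pi\}$ define
$$L_t^\rho=\int\exp(Y_t^\top u-tu^\top Tu/2)\,\rho(du),$$
and let $\hat u_t^\rho$ be the mean of the corresponding normalized measure. By Lemma S2, $\ell=\log(L_1^q/L_1^\pi)$ has the law of $\log\{q^*(\beta)/p(\beta\mid y)\}$ under $q^*$.

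Itô's formula gives $d\log L_t^\rho=(\hat u^\rho_t)^\top dY_t-(\hat u_t^\rho)^\top T\hat u_t^\rho\,dt/2$. With $\Delta_t=\hat u_t^q-\hat u_t^\pi$, it follows that
$$\ell=\int_0^1\Delta_t^\top(dY_t-T\hat u_t^q\,dt)+Q/2,\qquad Q=\int_0^1\Delta_t^\top T\Delta_t\,dt.\tag{8}$$
Since $\hat u_t^q$ is the conditional mean of $u^*$ given the path up to time $t$, the first term is a continuous martingale with quadratic variation $Q$. It is square integrable by Step 2. Hence $\mathrm{KL}(y)=E(Q)/2$, which is the formula of Verdú (2010) in this setting.

**Step 2: expansion of $\Delta_t$.** Fix $t\in[0,1]$. Put $\lambda=1+ta$, $\lambda_i=1+ta_i$ and $\eta=\mu+Y_t+tWm$. For $|\theta|\le1$, consider the $2$-regular law on the positive orthant with density proportional to
$$\exp\Big\{-\sum_i\lambda_iu_i^2/2+\eta^\top u+\theta(u-m)^\top W(u-m)/2\Big\},$$
and write its mean as $m+e_\theta$. By (4) and $T=A-W$, we have $\Delta_t=e_t-e_{t-1}$.

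Let $M_i(x)=\lambda_i^{-1/2}M(\lambda_i^{-1/2}x)$, and let $\tilde M$ apply $M_i$ to the $i$th coordinate. Then $M_i'\le\min(1,2/\lambda)$ and $|M_i''|\le C\lambda^{-3/2}$. Under the law above, $E(u_i\mid u_{-i})=M_i(\eta_i+\theta\xi_i)$ and $\operatorname{var}\xi_i\le2\|W_i\|^2$. Taylor expansion about $E\xi_i$ yields
$$e_\theta=\tilde M(\eta+\theta We_\theta)-m+R_\theta,\qquad \|R_\theta\|\le C\lambda^{-1}\omega N.\tag{9}$$

We compare $\eta$ with $\eta^\circ=\mu+tAu^*+A^{1/2}B_t$, which has independent coordinates. The difference is
$$\eta-\eta^\circ=-tW(u^*-m)+(T^{1/2}-A^{1/2})B_t .$$
Both $T$ and $A$ dominate $aI/2$. On such matrices the square root is $Ca^{-1/2}$-Lipschitz in operator and Frobenius norm. Since $1+1/a=1/h$,
$$E\|\eta-\eta^\circ\|^2\le CN^2/h,\qquad \|\eta_i-\eta_i^\circ\|_4\le C\omega h^{-1/2}.\tag{10}$$

Define $b=\tilde M(\eta^\circ)-m$, $w_i=M_i'(\eta_i^\circ)$ and $f=Wb$. Then $b_i=E(u_i^*\mid\eta_i^\circ)-m_i$ and $w_i=\operatorname{var}(u_i^*\mid\eta_i^\circ)$. In particular, the $b_i$ are independent and centered, with variances $r(ta_i,\mu_i)$. We have $\|b_i\|_4\le Ch^{1/2}$, by Jensen's inequality if $a\ge1$, and because $M_i$ is $1$-Lipschitz if $a<1$. Therefore
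$$\|f_i\|_4\le Ch^{1/2}\|W_i\|.\tag{11}$$

By (9), $\|e_\theta-b\|\le\|\eta-\eta^\circ\|+\|f\|+\omega\|e_\theta-b\|+\|R_\theta\|$. Hence $E\|e_\theta-b\|^2\le CN^2/h$. A second use of (9) gives
$$E\|e_\theta+m-\tilde M(\eta+\theta f)\|^2\le C\lambda^{-2}\omega^2N^2/h .$$
Furthermore,
$$|M_i(\eta_i+tf_i)-M_i\{\eta_i+(t-1)f_i\}-w_if_i|\le C\lambda^{-1}|f_i|\,(|\eta_i-\eta_i^\circ|+|f_i|).$$
Combining these bounds with (10), (11) and $\omega\le Ch\varepsilon$, we get
$$E\|\Delta_t-w\circ f\|^2\le C\lambda^{-2}h\varepsilon^2N^2,\qquad E\|w\circ f\|^2\le C\lambda^{-2}hN^2.\tag{12}$$

**Step 3: proof of (a).** Let $S_t=\sum_ia_iw_i^2f_i^2$. We have $\|T\|\le2a$, $\|T-A\|\le Ca\varepsilon$ and $\int_0^1a\lambda^{-2}dt=h$. So (12) and the Cauchy–Schwarz inequality imply
$$E\Big|Q-\int_0^1S_t\,dt\Big|\le C\varepsilon h^2N^2\le C\varepsilon h^4F^2.\tag{13}$$
Since $W_{ii}=0$, the variables $w_i$ and $f_i$ are independent. By (6), $a_iE(w_i^2)=\partial_tr(ta_i,\mu_i)$. The symmetry of $W$ now gives
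$$E(S_t)=\sum_{i,j}W_{ij}^2\,r(ta_j,\mu_j)\,\partial_tr(ta_i,\mu_i)=\frac12\frac{d}{dt}\sum_{i,j}W_{ij}^2\,r(ta_i,\mu_i)\,r(ta_j,\mu_j).$$
Integration proves (a), because $W_{ij}=-\sigma_i\sigma_jH_{ij}$ for $i\ne j$.

**Step 4: proof of (b).** By Lemma S1 and (7), replacing $W_{ij}^2$ by $h^2G_{ij}^2$ changes the sum in (a) by at most $C\varepsilon h^4F^2$. Replacing every $r_i$ by $r(a,0)$ then changes it by at most $Ch^4\sum_ig_i(\varepsilon+|\mu_i|)$. By (5), $\|\mu\|\le\omega\|m\|\le C\varepsilon n^{1/2}$, so $\sum_ig_i|\mu_i|\le C\varrho\varepsilon F^2$. The lower bound in (7) completes the proof.

**Step 5: proof of (c).** As a function of $\eta^\circ$, the variable $S_t$ has partial derivatives
$$2a_jw_jM_j''(\eta_j^\circ)f_j^2+2w_j\sum_iW_{ij}a_iw_i^2f_i .$$
By (11), $E\|\nabla S_t\|^2\le Ca^2\lambda^{-5}\omega^2N^2$. For $t>0$ the law of $\eta^\circ$ is $C\lambda^2$-regular, so the standard deviation of $S_t$ is at most $Ca\lambda^{-3/2}\omega N$. The integral of this bound is at most $Ch\omega N$. Together with (13) and (b), for small $\varrho\varepsilon$ this gives
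$$E|Q-2\mathrm{KL}(y)|\le C\varepsilon\{\mathrm{KL}(y)+\mathrm{KL}(y)^{1/2}\}.$$

Take a subsequence along which $\mathrm{KL}(y)\to k\in[0,\infty]$. The martingale in (8) is a Brownian motion evaluated at time $Q$. Hence $\ell\to\mathrm N(k,2k)$ in law if $k<\infty$, and $\ell\to\infty$ in probability otherwise. In both cases $\mathrm{TV}(y)=E(1-e^{-\ell})_+\to\Psi\{(2k)^{1/2}\}$, and (c) follows from (b). ∎

### A.2 Proof of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Constants here depend on $K$. By Lemmas S1–S2, $N$ is comparable to $F$, and the laws of $u$ and $s$ are $C$-regular under both $q$ and $\pi$. The logarithmic Sobolev inequality and (4) give
$$\mathrm{KL}(y)\le\mathrm{KL}(q\|\pi)\le CE_q\|\xi\|^2\le CN^2 .$$
The transport inequality then gives $\|d\|\le CN\le Cn^{1/2}$, and (5) gives $\|\mu\|\le Cn^{1/2}$.

Let $\mathcal I=\{i:|\mu_i|+|d_i|+|(Wd)_i|\le L\}$. Its complement has at most $Cn/L^2$ elements, so $\sum_{i\notin\mathcal I}\|W_i\|^2\le C\varrho F^2/L$ by the Cauchy–Schwarz inequality. Fix $L=L(K)$ so large that $\sum_{i,j\in\mathcal I}W_{ij}^2\ge N^2/2$, and define
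$$P(u)=\sum_{i\in\mathcal I}\xi_i\{u_i(u_i-\mu_i+\xi_i)-1\}.$$
Since $\xi_i$ does not involve $u_i$, equations (3)–(4) show that
$$E_\pi P=0,\qquad E_qP=\sum_{i\in\mathcal I}m_i\sum_jW_{ij}^2v_j\ge N^2/C.\tag{14}$$
The inequality holds because $M$ and $M'$ are bounded below on $[-L,L]$.

We now transfer this gap to $s$. Let $\Omega=T^{-1}$ and $\tilde P=P-\operatorname{tr}(\Omega\nabla^2P)/2$. As $P$ is cubic, $E\{\tilde P(s)\mid u\}=P(u)$. Put $\tilde\xi=W(s-m)$ and $\chi_i=1(i\in\mathcal I)(s_i^2-\mu_is_i-1-\Omega_{ii})$. Then
$$\tilde P(s)=\tilde\xi^\top\chi+\sum_{i\in\mathcal I}s_i\tilde\xi_i^2-\sum_{i\in\mathcal I}\{(W\Omega)_{ii}(2s_i+2\tilde\xi_i-\mu_i)+(W\Omega W)_{ii}s_i\}.$$
The last sum is affine. Its gradient $g_0$ has norm at most $CN$, since both $(W\Omega)_{ii}$ and $(W\Omega W)_{ii}$ are $O(\|W_i\|)$.

Let $\alpha_i=\|W_i\|+|(Wd)_i|$, so that $\sum_i\alpha_i^2\le CN^2$. For $i\in\mathcal I$ and under either law, $\|s_i\|_4\le C$ and $\|\tilde\xi_i\|_4\le C\alpha_i\le C$. By (3), $E_q\chi_i=0$ and $|E_\pi\chi_i|=|E_\pi(u_i\xi_i)|\le C\alpha_i$. The Poincaré inequality gives $\operatorname{var}\{(W\chi)_j\}\le C\|W_j\|^2$. Hence $E\|W\chi\|^2\le CN^2$ under either law.

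For two points $s$ and $s'$, direct expansion gives $\tilde P(s)-\tilde P(s')=(s-s')^\top\Gamma(s,s')$, where
$$\Gamma(s,s')=W\chi+\big[\tilde\xi_i'(s_i+s_i'-\mu_i)+\tilde\xi_i^2\big]_{i\in\mathcal I}+W\big[s_i'(\tilde\xi_i+\tilde\xi_i')\big]_{i\in\mathcal I}-g_0,$$
and the bracketed vectors vanish outside $\mathcal I$. By the preceding bounds, $E\|\Gamma\|^2\le CN^2$ whenever each of $s,s'$ has one of the two laws, however they are coupled.

Using an optimal coupling, (14) and the transport inequality give $N^2/C\le CN\,\mathrm{KL}(y)^{1/2}$. This is the lower bound on the divergence. Since $\nabla\tilde P(s)=\Gamma(s,s)$, we also have $\operatorname{var}\tilde P\le CN^2$ under both laws. Chebyshev's inequality and (14) then give the bound on $\mathrm{TV}(y)$. ∎

**Proof of Corollary 1 and Remark 1.** We work with the original design and take $\sigma_x=1$. For $i\neq j$, $E(G_{ij}^2)=1/p$ and $E(G_{ij}^4)\le C/p^2$, where $C$ now depends on the fourth-moment bound. Entries indexed by disjoint pairs are independent. Thus $E(F^2)=n(n-1)/p$, $\operatorname{var}(F^2)\le Cn^3/p^2$ and $E(g_i^2)\le Cn^2/p^2$. It follows that
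$$F^2=(n^2/p)\{1+o_P(1)\},\qquad\varrho=O_P(1).\tag{15}$$

For (a), by Theorem 1 it remains to show that $\varepsilon\to0$ in probability. Write $X=X'+X''$, where $X'$ contains the centered truncations of the entries at level $L$. For a matrix $\Xi$ with independent centered entries, Latała (2005) proves
$$E\|\Xi\|\le C\Big\{\max_i\Big(\sum_jE\Xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iE\Xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}E\Xi_{ij}^4\Big)^{1/4}\Big\}.$$
Therefore $p^{-1/2}E\|X''\|\le C\{1/L+(n/p)^{1/4}\}$.

For a unit vector $l$, $\|X'^\top l\|^2$ is a sum of $p$ independent sub-exponential variables, with parameters depending only on $L$. Bernstein's inequality and a $1/4$-net of size $9^n$ give $\|X'X'^\top-E(X'X'^\top)\|=o_P(p)$. The matrix $E(X'X'^\top)/p$ is diagonal, with entries $1+O(1/L)$. Since $L$ is arbitrary, $\varepsilon=o_P(1)$.

For (b), if $n/p\to\gamma\in(0,1)$, the extreme eigenvalues of $G$ converge to $(1\pm\gamma^{1/2})^2$ (Bai and Yin, 1993). The claim follows from (15) and Theorem 2.

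In Remark 1, the moment bounds leading to (15) hold with the stated replacement for $p$. Moreover, $l^\top Gl$ is a weighted average of independent $\chi_1^2$ variables, with largest weight $\|\Sigma\|/\operatorname{tr}\Sigma=o(1/n)$. The same net argument gives $\varepsilon=o_P(1)$. ∎

### A.3 Proof of Theorem 3

The first lemma shows that projections of $\pi$ and $q$ differ mainly through their means.

**Lemma S3.** *Let $\omega\le1/2$ and $\|l\|=1$, and put $\mathcal E(l)=\omega+\sum_jl_j^2|(Wd)_j|$. Let $\Lambda_\pi$ and $\Lambda_q$ be the cumulant generating functions of $l^\top(u-Eu)$ under $\pi$ and $q$. Then $|\Lambda_\pi-\Lambda_q|\le C\mathcal E(l)$ on $[-1,1]$, and $|\Lambda_\pi'''(0)-\Lambda_q'''(0)|\le C\mathcal E(l)^{1/2}$.*

**Proof.** Tilt $\pi$ by $\exp(\theta l^\top u)$, with $|\theta|\le1$. The tilted law is $2$-regular, so its mean is within $2$ of $m+d$, and $E|\xi_j|\le|(Wd)_j|+C\omega$. Conditioning on $u_{-i}$ in row $i$ gives
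$$\operatorname{cov}(u)=\operatorname{diag}\{EM'(\mu+\theta l-\xi)\}+\operatorname{cov}\{M(\mu+\theta l-\xi),u\}.\tag{16}$$
The map $u\mapsto M(\mu+\theta l-\xi)$ is $\omega$-Lipschitz. By the Poincaré inequality, the last matrix has norm at most $2\omega$.

Now $\Lambda_\pi''(\theta)=l^\top\operatorname{cov}(u)l$ and $\Lambda_q''(\theta)=\sum_jl_j^2M'(\mu_j+\theta l_j)$. So $f=\Lambda_\pi''-\Lambda_q''$ satisfies $|f|\le C\mathcal E(l)$, and integrating twice proves the first claim. Regularity also gives $|f''|\le C$. Hence $|f'(0)|\le C\{\mathcal E(l)/\theta+\theta\}$ for $\theta\in(0,1]$. Take $\theta=\mathcal E(l)^{1/2}$ if this is at most $1$, and use $|f'(0)|\le C$ otherwise. ∎

From now on the assumptions of Theorem 3 hold, $\sigma_x=1$ and $\delta=(n/p)^{1/2}$. We call a vector *negligible* if its norm is $o_P(1+\delta^3n^{1/2})$, and write $\simeq$ for equality up to a negligible vector. The symbol $\sim$ between numerical quantities means that their ratio tends to $1$ in probability.

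**Lemma S4.** *The following statements hold.*

*(a) $\omega=O_P(\delta)$, $\max_{ij}|W_{ij}|=o_P(\delta)$ and $N^2\sim h^2\delta^2n$.*

*(b) $\|\mu\|\sim\kappa_1h\delta n^{1/2}$ and $m^\top\mu=o_P(\delta n)$.*

*(c) $\|\mu\|_\infty=O_P\{\delta(\log n)^{1/2}\}$ and $\|\mu\circ\mu\|=O_P(\delta^2n^{1/2})$.*

*(d) The vector with entries $f_i=\sum_jW_{ij}^2v_j-\kappa_2^2(W^3)_{ii}$ differs from a multiple of $\mathbf 1$ by a negligible vector.*

**Proof.** Let $\mathcal X$ be the set of designs with $\varepsilon\le C_0\delta$ and $\max_{ij}|(G-I)_{ij}|\le C_0(p^{-1}\log n)^{1/2}$. It is invariant under permutations and sign changes of the rows. For large $C_0$, Bernstein's inequality with a net and a union bound gives $\mathrm{pr}(X\in\mathcal X)\to1$. Part (a) follows from Lemma S1 and (15), and its first two bounds hold uniformly on $\mathcal X$.

After the signs are absorbed, the rows of $X$ are independent with density $2\phi_p(x)\Phi(x^\top\beta_0)$. Rotate $\mathbb R^p$ so that only the first column is non-Gaussian. Replacing that column by an independent Gaussian one gives a normalized Wishart matrix $G_0$ with $\|G-G_0\|=O_P(\delta^2)$. Hence $\|W+h(G_0-I)\|=o_P(\delta)$. Since $\|m-\kappa_1\mathbf 1\|\le\|\mu\|=O_P(\delta n^{1/2})$ by (5),
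$$\mu=-Wm=\kappa_1h(G_0-I)\mathbf 1+o_P(\delta n^{1/2}).$$
By rotational invariance, the component of $n^{-1/2}(G_0-I)\mathbf 1$ along $\mathbf 1$ is $O_P(p^{-1/2})=o_P(\delta)$. The orthogonal component has squared norm distributed as $\chi_p^2\chi_{n-1}^2/p^2\sim\delta^2$. This proves (b).

For (c) and (d), note that the law of $X$ is $1$-regular and its rows are exchangeable. Suppose that a map $\mathcal X\to\mathbb R^n$ commutes with row permutations and has coordinates that are $L$-Lipschitz in Frobenius norm. The McShane extensions of these coordinates keep both properties. They therefore share a common mean, about which they are sub-Gaussian with variance factor $L^2$.

For $X,X'\in\mathcal X$, we have $\|W-W'\|\le C\|G-G'\|\le Cp^{-1/2}\|X-X'\|_F$. The equation $\mu=-WM(\mu)$ then gives
$$\|\mu-\mu'\|\le2\|W-W'\|\|m\|\le C\delta\|X-X'\|_F.$$
So the preceding observation applies to $\mu$ with $L=C\delta$. The common mean is $O(\delta)$ by (b), and (c) follows. Similarly,
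$$|f_i-f_i'|\le C\delta\|W-W'\|+C\delta\max_j|W_{ij}|\,\|\mu-\mu'\| .$$
The observation thus applies to $f$ with $L=C\delta p^{-1/2}+o(\delta^3)$. Since $n^{1/2}L=C\delta^2+o(\delta^3n^{1/2})$, part (d) follows. ∎

**Lemma S5.** *There is a scalar $\bar\psi\sim\kappa_2h^2\delta^2$ such that, with $\gamma=\kappa_3\bar\psi/(2\kappa_1)$,*
$$d\simeq\gamma m+\kappa_4\bar\psi\mu/2,\qquad Wd\simeq-\gamma\mu,\qquad \|Wd\|=O_P(\delta^3n^{1/2}).$$

**Proof.** Let $\psi_i$ and $k_i$ be the second and third central moments of $\xi_i$ under $\pi$, and put $\tilde\mu=\mu-Wd$. By regularity, $\psi_i\le2\omega^2$ and $|k_i|\le C\omega^3$. Taylor expansion in (4) gives
$$d_i=M(\tilde\mu_i)-M(\mu_i)+M''(\tilde\mu_i)\psi_i/2+O(|k_i|+\omega^4).\tag{17}$$
In particular $\|d\|\le\omega\|d\|+C\omega^2n^{1/2}$, which proves the last claim.

We first show that $k$ is negligible. Lemma S3 with $l=W_i/\|W_i\|$ gives $|k_i|\le C\sum_j|W_{ij}|^3+C\|W_i\|^3\mathcal E(l)^{1/2}$. Therefore
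$$\|k\|^2\le C\big(n\omega^4\max_{ij}W_{ij}^2+n\omega^7+\omega^6n^{1/2}\|Wd\|\big)=o_P(\delta^6n).$$

Next we show that $\psi$ is nearly constant. Let $\mathcal C=\operatorname{cov}_\pi(u)$ and $R_i=M(\mu_i-\xi_i)+v_i\xi_i$. Since $\|\nabla R_i\|\le C\omega|\xi_i|$, the Poincaré inequality gives
$$\|\operatorname{cov}(R,u)\|_F^2\le2\sum_i\operatorname{var}R_i\le C\omega^2E_\pi\|\xi\|^2=O_P(\delta^4n).$$
Also $|EM'(\mu_i-\xi_i)-v_i|\le C\{|(Wd)_i|+\psi_i\}$. Equation (16) at $\theta=0$ thus gives
$$\|\mathcal C-\operatorname{diag}(v)(I-W\mathcal C)\|_F=O_P(\delta^2n^{1/2}).$$
As $\|v-\kappa_2\mathbf 1\|\le C\|\mu\|$, it follows that $\|\mathcal C-\kappa_2I\|_F=O_P(\delta n^{1/2})$. Substituting this back yields
$$\|\mathcal C-\operatorname{diag}(v)+\kappa_2^2W\|_F=O_P(\delta^2n^{1/2}).$$
Since $\psi_i=(W\mathcal CW)_{ii}$, we obtain $\psi\simeq f$. By Lemma S4, $\psi\simeq\bar\psi\mathbf 1$, where
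$$\bar\psi=\operatorname{tr}(W\mathcal CW)/n=\kappa_2N^2/n+O_P(\delta^3)\sim\kappa_2h^2\delta^2 .$$

Both $M''(\tilde\mu)-\kappa_3\mathbf 1$ and $m-\kappa_1\mathbf 1$ have norm $O_P(\delta n^{1/2})$. Hence (17) gives $\|d-\gamma m\|=O_P(1+\delta^3n^{1/2})$. Multiplying by $W$ shows that $Wd\simeq-\gamma\mu$, that is, $\tilde\mu\simeq(1+\gamma)\mu$.

Finally, $\delta^2\mu\circ\mu$ is negligible by Lemma S4(c). Expanding (17) about the origin therefore gives
$$d\simeq\gamma\kappa_2\mu+\bar\psi(\kappa_3\mathbf 1+\kappa_4\mu)/2=\gamma(\kappa_1\mathbf 1+\kappa_2\mu)+\kappa_4\bar\psi\mu/2\simeq\gamma m+\kappa_4\bar\psi\mu/2 .$$
∎

**Proof of Theorem 3.** By Lemma S2, every $x^\top\beta$ is a linear function of $s$ plus an independent centered Gaussian, and every linear function of $s$ arises without that extra term. Hence $D_{\rm lin}$ is the supremum, over unit vectors $l$, of the Kolmogorov distance between the two laws of $l^\top s$. Likewise,
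$$D_{\rm pred}=\sup_{l,\,\Xi}|\mathrm{pr}_q(l^\top s+\Xi>0)-\mathrm{pr}_\pi(l^\top s+\Xi>0)|,$$
where $\Xi$ is an independent centered Gaussian of arbitrary variance. Variance zero is allowed by continuity.

It suffices to argue along deterministic sequences of designs satisfying the estimates of Lemmas S4–S5. Passing to subsequences, we may assume that $t_1$ and $t_2$ converge in $[0,\infty]$, and that $\kappa_2+1/a\to\varsigma^2\in(0,\infty)$. Let $Z_l$ have the law of $l^\top(s-m)$ under $q$, and $Z_l'$ that of $l^\top(s-m-d)$ under $\pi$.

*Lower bounds.* If $\|l\circ l\|=O(n^{-1/2})$, then $\mathcal E(l)\to0$ and $\operatorname{var}Z_l\to\varsigma^2$. Lyapunov's theorem and Lemma S3 show that $Z_l$ and $Z_l'$ both converge to $\mathrm N(0,\varsigma^2)$. Since the covariances of $s$ are bounded, this remains true if $l$ is perturbed by $o(1)$ in norm.

For $l=n^{-1/2}\mathbf 1$, Lemma S5 gives $l^\top d=\varsigma t_1\{1+o(1)\}+o(1)$. Thus $D_{\rm lin}\ge\Psi(t_1)-o(1)$.

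For prediction, fix a finite $t\in[0,\lim t_2]$. By Lemma S4(b), $m$ and $\mu$ are asymptotically orthogonal, and $\|m\|\to\infty$. So there is a unit vector $l=\mu/\|\mu\|+o(1)$ with $l^\top m=-\varsigma t/2$. The normal limits apply to it by Lemma S4(c), and Lemma S5 gives $l^\top d=\varsigma t_2\{1+o(1)\}+o(1)$. Therefore
$$\mathrm{pr}_q(l^\top s>0)\to\Phi(-t/2),\qquad\liminf\mathrm{pr}_\pi(l^\top s>0)\ge\Phi(t/2).$$
Since $t$ is arbitrary, $D_{\rm pred}\ge\Psi(t_2)-o(1)$.

*Upper bounds.* For $D_{\rm lin}$ put $b=d$ and $t=\lim t_1$. For $D_{\rm pred}$ put $b=d-\gamma m$ and $t=\lim t_2$. Only $t<\infty$ needs proof. In that case $\delta^3n^{1/2}$ is bounded, so negligible vectors tend to zero. Lemmas S4–S5 then give
$$\|b\|\to\varsigma t,\qquad \|b\|_\infty+\|\mu\|_\infty+\|Wd\|_\infty\to0 .$$
In particular, $\mathcal E(l)\to0$ and $\operatorname{var}Z_l\to\varsigma^2$, uniformly in $l$.

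Take any sequence of unit vectors $l$. The $Z_l$ are uniformly sub-Gaussian. By Lemma S3, along a subsequence $Z_l$ and $Z_l'$ converge to a common log-concave limit $Z_\infty$. It has variance $\varsigma^2$, and hence a bounded density. We may therefore replace $Z_l'$ by $Z_l$ at a cost $o(1)$ in Kolmogorov distance.

For $D_{\rm pred}$, the exact probability then becomes $\mathrm{pr}\{U>-(1+\gamma)l^\top m\}$, where $U=Z_l+\Xi+l^\top b$. This variable is log-concave, with bounded mean and variance bounded below. A standardized log-concave density is at most $Ce^{-|x|/C}$, so the density of $U$ is $O(1/|x|)$ uniformly. Deleting the factor $1+\gamma$ thus costs $O(\gamma)=o(1)$. In both cases it remains to prove that
$$\limsup\,\sup_x\mathrm{pr}(x<Z_l\le x+|l^\top b|)\le\Psi(t).\tag{18}$$

Write $l=l'+l''$, where $l'$ retains the entries of modulus above $\|b\|_\infty^{1/2}$. Then $|l'^\top b|\le\|b\|_\infty^{1/2}\to0$ and $\|l''\|_\infty\to0$. Along a further subsequence $\|l''\|\to\alpha$, so that $|l^\top b|\le\alpha\varsigma t+o(1)$. If $\alpha=0$, (18) follows from the bounded density of $Z_\infty$.

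If $\alpha>0$, recall that $q$ is a product and $\|T^{-1}-a^{-1}I\|\to0$. By Lyapunov's theorem, $Z_\infty$ is the sum of a $\mathrm N(0,\alpha^2\varsigma^2)$ variable and an independent variable. Such a law gives mass at most $\Psi(t)$ to any interval of length $\alpha\varsigma t$. This proves (18). ∎

## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Am. Statist. Assoc.* **88**, 669–679.

Anceschi, N., Fasano, A., Durante, D. and Zanella, G. (2023). Bayesian conjugacy in probit, tobit, multinomial probit and extensions: a review and new results. *J. Am. Statist. Assoc.* **118**, 1451–1469.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* **21**, 1275–1294.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Commun. Math. Phys.* **214**, 547–563.

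Fasano, A. and Durante, D. (2022). A class of conjugate priors for multinomial probit models which includes the multivariate normal one. *J. Mach. Learn. Res.* **23**(30), 1–26.

Fasano, A., Durante, D. and Zanella, G. (2022). Scalable and accurate variational Bayes for high-dimensional binary regression models. *Biometrika* **109**, 901–919. arXiv:1911.06743.

Goplerud, M., Papaspiliopoulos, O. and Zanella, G. (2023). Partially factorized variational inference for high-dimensional mixed models. arXiv:2312.13148.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* **57**, 2371–2385.

Lacker, D., Mukherjee, S. and Yeung, L. C. (2022). Mean field approximations via log-concavity. arXiv:2206.01260.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Am. Math. Soc.* **133**, 1273–1282.

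Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Lee, S., Deb, N. and Mukherjee, S. (2025). CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.

Plefka, T. (1982). Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A* **15**, 1971–1978.

Qiu, J. (2023). Sub-optimality of the naive mean field approximation for proportional high-dimensional linear regression. arXiv:2310.09931.

Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. *Statist. Surv.* **8**, 45–114.

Thouless, D. J., Anderson, P. W. and Palmer, R. G. (1977). Solution of 'Solvable model of a spin glass'. *Phil. Mag.* **35**, 593–601.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56**, 3712–3720.
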